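# When the pool goes to someone else: the limits of biased allocation in a social dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a large lattice under death–birth updating, giving each common pool to its organizer lowers the critical synergy factor of the public goods game to half the group size. We ask how much more any fixed division of the pools can achieve. We assume weak selection, averaged payoffs, a common level of self-confidence, and a connected network of $N$ agents whose smallest group has $G\ge5$ members. On non-complete vertex-transitive graphs, no division beats the greedy one. On every regular graph, every division leaves the threshold above an absolute constant times $G$. This barrier can fall when some groups are made *larger*: for large $G$, an explicit pyramid network has threshold at most $1+o(1)$. For large $G$ and $\log N\ge(\log G)^2$, the lowest threshold over all divisions and all networks with at most $N$ agents is $\max\{1,\,G\log\log N/\log N\}$, up to absolute constant factors.

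**Highlights**

- Bounds that hold for all strategy-independent allocation rules under weak selection
- Equal group sizes force a threshold at least proportional to the group size
- A few oversized groups can remove this barrier
- The least population allowing a bounded threshold is $G^{\Theta(G)}$

## 1. Introduction

In the spatial public goods game, every agent organizes a group with its neighbors and also joins the groups that they organize. Contributions are multiplied by a synergy factor $r$, and selection favors cooperation when $r$ exceeds a critical value $r^\star$. On lattices this value grows in proportion to the group size, so cooperation is hard in large groups.

One remedy is to divide the pool unequally. Wang, Zhu and Szolnoki [1] gave the organizer a share $w_L$ and let agents keep their strategies with a self-confidence weight $w_R$. In their formula for vertex-transitive graphs, the best choice is $w_L=1$, $w_R=0$, which yields $r^\star\to G/2$ in large populations. Related benefits of keeping goods local appear in [2,3]. However, the organizer is only one of $G$ possible recipients, and each group could choose differently. Can this freedom remove the dependence on $G$?

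Earlier work suggests that heterogeneity matters. Peng et al. [4] studied degree-dependent shares on scale-free networks. Links between cooperation and concentrated benefits are reported in [5] and [6] (we have not seen the full text of [6]). Wang and Su [7] expressed the threshold for equal shares on any network through coalescence times, and found low thresholds on joined stars, where most groups have two members. Closest to our question, Meng et al. [8] optimized recipients numerically in the pairwise donation game. Their approximation predicts that the choice of recipient is irrelevant on homogeneous networks. We know of no earlier lower bound that grows with the group size and covers all allocation rules.

This work proves such bounds and constructs networks that match them. Section 2 defines the model, Section 3 derives the lower bounds, and Section 4 gives the construction. Section 5 collects the conclusions and the remaining gaps. Two estimates on random walks are proved in the appendices. All results are analytical.

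## 2. Model

The population is a connected simple graph on $N$ vertices. Agent $i$ has degree $k_i$ and organizes the group $\Omega_i$, consisting of itself and its neighbors, of size $G_i=k_i+1$. We write $k=\min_i k_i$ and $G=k+1$, and assume $G\ge5$ throughout.

An *allocation* gives member $i\in\Omega_g$ a share $R_{ig}\ge0$ of the pool of $g$, with $\sum_{i\in\Omega_g}R_{ig}=1$. The shares may depend on the whole network, but not on time or strategies. Let $s_i=1$ for a cooperator and $s_i=0$ for a defector. With unit contributions, the payoff averaged over the games of $i$ is

$$\pi_i=\frac r{G_i}\sum_{g\in\Omega_i}R_{ig}\sum_{j\in\Omega_g}s_j-s_i. \tag{1}$$

The rule of [1] is $R_{gg}=w_L$ and $R_{ig}=(1-w_L)/k_g$ for $i\sim g$.

Updating follows [1], with a common self-confidence $w=w_R\in[0,1)$. Let $P$ be the transition matrix of simple random walk, and $Q=wI+(1-w)P$. In each step, a uniformly chosen agent $i$ adopts the strategy of $j$ with probability

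$$\frac{Q_{ij}e^{\delta\pi_j}}{\sum_lQ_{il}e^{\delta\pi_l}}. \tag{2}$$

Let $\rho_C$ be the fixation probability of one uniformly placed cooperator. Cooperation succeeds if $\rho_C>1/N$ as $\delta\to0^+$ on the given network.

## 3. Theoretical analysis

We use the notation

$$L=I-P,\qquad p_t=e^{-tL},\qquad J=\tfrac{1+w}2I+\tfrac{1-w}2P,\qquad U_{jg}=1_{j\in\Omega_g},\qquad \mathrm{vol}=\sum_ik_i .$$

The relation $X\lesssim X'$ means $X\le CX'$. Constants $c,C>0$ are absolute, so they do not depend on the network, the allocation or $w$. For an edge $e=ab$, put $\nabla f=f_b-f_a$ and $\bar f=(f_a+f_b)/2$. Then $\sum_ik_if_i(Lf')_i=\sum_e\nabla f\,\nabla f'$.

### 3.1. The success condition for an arbitrary allocation

We adapt the coalescence method of Allen et al. [9]. Define the coalescence times by $\tau_{ii}=0$ and the first equation below, and the *remeeting times* by the second:

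$$\tau_{ij}=1+\tfrac12(P\tau+\tau P^\top)_{ij}\quad(i\ne j),\qquad T_i=1+(P\tau)_{ii}. \tag{3}$$

Under neutral drift, the expected number of steps with $s_i\ne s_j$ is $\tau_{ij}/(1-w)$. This follows by summing over time the recursion for $\Pr(s_i\ne s_j)$, whose initial value is $2/N$. In particular, $\tau$ obeys the triangle inequality.

Put $Y=-\frac12L\tau$ and $\Theta=\sum_ik_iT_i$. Eq. (3) says that

$$Y+Y^\top=\operatorname{diag}(T)-\mathbf 1\mathbf 1^\top . \tag{4}$$

We also have

$$\sum_ik_i^2T_i=\mathrm{vol}^2,\qquad T_i\ge G,\qquad |Y_{ij}|\le\tfrac12(T_i-1). \tag{5}$$

The first relation follows from (4) and $\sum_ik_iY_{ij}=0$. The second holds because the least off-diagonal entry of $\tau$ satisfies $\tau_{\min}\ge1+(1-1/k)\tau_{\min}$. The third is the triangle inequality.

By reversibility, the expected one-step change of $\sum_ik_is_i$ is

$$\frac\delta N\sum_ik_i\pi_i\,((I-Q^2)s)_i+O(\delta^2),\qquad I-Q^2=2(1-w)JL,$$

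and it vanishes in the absorbing states. Under neutral drift $\mathbb E s_is_j=1/N-\frac12\Pr(s_i\ne s_j)$, so $\mathbb E[(Ls)_is_j]$ sums over time to $Y_{ij}/(1-w)$. Hence

$$\rho_C=\frac1N+\frac{2\delta}{N\,\mathrm{vol}}(r\mathcal B-\mathcal C)+O(\delta^2), \tag{6}$$

where, using (4) for the last equality,

$$\mathcal B=\sum_g\sum_{i\in\Omega_g}R_{ig}\frac{k_i}{G_i}(JYU)_{ig},\qquad \mathcal C=\sum_ik_i(JY)_{ii}=\frac{1+w}4\Theta-\frac{\mathrm{vol}}2. \tag{7}$$

Since $\mathrm{vol}\le\Theta/G$, we have $\mathcal C\ge3\Theta/20$. The critical synergy factor is $r^\star=\mathcal C/\mathcal B$ if $\mathcal B>0$, and $r^\star=\infty$ otherwise.

Differentiating $p_t\tau p_t^\top$ and using (4) gives, for row vectors $u,u'$ with $u\mathbf 1=0$,

$$-\tfrac12u\tau u'^\top=\int_0^\infty\sum_lT_l\,(up_t)_l\,(u'p_t)_l\,dt. \tag{8}$$

Two bounds follow at once. First, (4) and (5) give $Y_{aj}\le(T_j-1)/2$ for all $a,j$. Thus $\mathcal B\le\frac G{2k}(\Theta-\mathrm{vol})$, while $\mathcal C\ge\frac14\left(1+w-\frac{1-w}k\right)(\Theta-\mathrm{vol})$.

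Second, on a vertex-transitive graph $T\equiv N$, so (8) gives $Y=\frac12(NI-\mathbf 1\mathbf 1^\top)$. Then $(JYU)_{ig}=\frac12(N(JU)_{ig}-G)\le\frac12(N-G)$, with equality for $i=g$. We have proved the following.

**Theorem 1.** *For every network and allocation, $r^\star\ge\frac{1+w}2-\frac1G$. On a non-complete vertex-transitive graph, every allocation satisfies*
$$r^\star\ge\frac{(N-2+Nw)\,G}{2(N-G)},$$
*with equality when each organizer keeps its pool.*

The equality case is the formula of [1] at $w_L=1$. Without transitivity, remeeting times can differ greatly between neighbors, and an allocation can exploit this.

### 3.2. Two contributions to the benefit

Let $\tilde p_t=p_t-e^{-t}I$ be the part of the heat kernel in which the walk has jumped, and put

$$\Lambda=\int_0^\infty e^{-t}\tilde p_t\,dt=\sum_{m\ge1}2^{-m-1}P^m .$$

Its entries are at most $1/(2k)$ and its rows sum to $1/2$. Define

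$$D_{ab}=\int_0^\infty\sum_lT_l\big(\tilde p_t(a,l)-\tilde p_t(b,l)\big)^2dt,\qquad E_{ab}=\Lambda_{ab}T_b+\Lambda_{ba}T_a,$$

together with $\beta_a=T_a/2+E_{aa}$ and $d_a=\sum_bP_{ab}D_{ab}$. Note that $\sqrt D$ obeys the triangle inequality. Taking $u=u'=e_a-e_b$ in (8) gives

$$\tau_{ab}=\beta_a+\beta_b-T_a1_{a=b}-2E_{ab}+D_{ab}, \tag{9}$$

and therefore

$$\big|\tau_{ab}-\tfrac12(T_a+T_b)-D_{ab}\big|\le\tfrac1k(T_a+T_b)\qquad(a\ne b). \tag{10}$$

Averaging over $b\sim a$ yields $T_a\ge(\frac12-\frac1k)(T_a+(PT)_a)+d_a$. Since $k\ge4$,

$$(PT)_a\le3T_a,\qquad (LT)_a\ge2d_a-8T_a/k. \tag{11}$$

Because $\sum_ak_a(LT)_a=0$, it follows that

$$\mathcal D:=\sum_ak_ad_a\le4\Theta/k,\qquad \sum_ak_a|(LT)_a|\le16\Theta/k. \tag{12}$$

Now let $i(g)\in\Omega_g$ maximize $(JYU)_{ig}$. Introduce the stochastic matrices $H=(I+L)^{-1}=\frac12I+\Lambda$ and $\tilde J=\frac{1+w}2H+\frac{1-w}2I$. Eq. (4) implies $LY+YL^\top=L\operatorname{diag}(T)$. Hence $Y=(PY+L\operatorname{diag}(T))H^\top$, and

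$$JY=\tfrac{1+w}2L\operatorname{diag}(T)H^\top+PY\tilde J^\top .$$

Applying (8) to the last term, every allocation satisfies

$$\mathcal B\le\mathcal S+\sum_g(\Psi_g)_+, \tag{13}$$

where

$$\mathcal S=\sum_gT_{i(g)}(UH)_{g,i(g)},\qquad \Psi_g=-\int_0^\infty\sum_lT_l\,\dot\phi^g_t(l)\,q^g_t(l)\,dt,$$

$$\phi^g_t(l)=(Pp_t)_{i(g),l},\qquad q^g_t(l)=(U\tilde Jp_t)_{gl}.$$

Roughly, $\mathcal S$ measures what recipients recover from their own contributions, and $\Psi_g$ measures their correlation with the other contributors.

### 3.3. Groups of equal size

Suppose the graph is $k$-regular. Then $P,U,H,\tilde J$ are symmetric and commute. Put $\Sigma=\sum_aT_a=\Theta/k$. Our aim is $\mathcal B\lesssim\Sigma$. The main ingredient, proved in Appendix A, is that remeeting times vary slowly on average.

**Lemma 1.** *On a regular graph, $\sum_e(\nabla\sqrt T)^2\lesssim\Sigma$.*

Each edge occurs at most twice as $\{g,i(g)\}$, and $(UH)_{gi}\le1$. Therefore

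$$\mathcal S\le\sum_gT_{i(g)}\le2\Sigma+4\sum_e(\nabla\sqrt T)^2\lesssim\Sigma. \tag{14}$$

Write $\langle f,f'\rangle_T=\sum_lT_lf_lf'_l$ and $\eta^g=\phi^g-q^g/G$. Both $q^g$ and $\eta^g$ solve $\dot f=-Lf$, and $\eta^g_t\to0$. Integration by parts gives

$$\Psi_g\le\langle\phi^g_0,q^g_0\rangle_T+\int_0^\infty\langle\eta^g_t,\dot q^g_t\rangle_T\,dt. \tag{15}$$

The first term is at most $(PT)_{i(g)}\le3T_{i(g)}$, which (14) controls. For the integral, we claim that for every $l$,

$$\sum_gq^g_t(l)^2\le G,\qquad \sum_g\int_k^\infty\dot q^g_t(l)^2dt\le1,\qquad \sum_g\int_0^\infty\eta^g_t(l)^2dt\le10. \tag{16}$$

The first bound holds because the numbers $q_t^g(l)\in[0,1]$ sum over $g$ to $G$. By the spectral theorem, the second sum is at most $\frac G2\max_{\lambda\ge0}\lambda e^{-2k\lambda}\le1$.

For the third, let $f_t$ be column $l$ of $Pp_t$. Then

$$\eta^g_t(l)=\big[f_t(i(g))-f_t(g)\big]+(Lp_tZ)_{gl},\qquad Z=\tfrac1G\big(\tfrac{1+w}2UH-I\big).$$

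The squares of the brackets sum to at most $2k\langle f_t,Lf_t\rangle$, whose integral is at most $k\|f_0\|_2^2=1$. The squares of the last terms have total integral at most $\|Z\|^2\le4$. This proves (16).

**Times $t\ge k$.** By (16) and Cauchy–Schwarz, these times contribute $O(\Sigma)$ to the sum over $g$ of the absolute values of the integrals in (15).

**Times $t\le k$.** For $f\in\{q,\eta\}$ define

$$\mathcal A(f)=\frac1k\sum_g\int_0^k\sum_e\bar T\,(\nabla f_t^g)^2dt,\qquad \mathcal Z(f)=\frac1k\sum_g\int_0^k\sum_e(\bar f_t^g)^2\frac{(\nabla T)^2}{\bar T}dt .$$

We use the product rule

$$\langle f,Lf'\rangle_T=\frac1k\sum_e(\bar T\nabla f+\bar f\nabla T)\nabla f'. \tag{17}$$

With $f'=f$, it gives $\mathcal A\le\frac12\sum_g\|f^g_0\|_T^2+\sqrt{\mathcal A\mathcal Z}$. Hence $\mathcal A(f)\le\sum_g\|f_0^g\|_T^2+\mathcal Z(f)$.

Since $(\nabla T)^2/\bar T\le4(\nabla\sqrt T)^2$, Lemma 1 and (16) give $\mathcal Z(q)\lesssim k\Sigma$ and $\mathcal Z(\eta)\lesssim\Sigma/k$. Also $\sum_g\|q_0^g\|_T^2\le G\Sigma$. From $(\eta_0^g)^2\le(\phi_0^g+q_0^g/G)/k$ and (14), we get $\sum_g\|\eta_0^g\|_T^2\lesssim\Sigma/k$. Thus $\mathcal A(q)\lesssim k\Sigma$ and $\mathcal A(\eta)\lesssim\Sigma/k$, and (17) yields

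$$\sum_g\Big|\int_0^k\langle\eta^g_t,\dot q^g_t\rangle_T\,dt\Big|\le\sqrt{\mathcal A(q)}\Big(\sqrt{\mathcal A(\eta)}+\sqrt{\mathcal Z(\eta)}\Big)\lesssim\Sigma .$$

By (13), $\mathcal B\lesssim\Theta/k$. Comparing with $\mathcal C\ge3\Theta/20$ proves our first main result.

**Theorem 2.** *There is an absolute constant $c>0$ such that $r^\star\ge cG$ on every connected regular graph with $G\ge5$, for every allocation and every $w\in[0,1)$.*

**The constant cannot be $1/2$.** Take many copies of the complete graph on $G$ vertices and delete one edge from each. Call its endpoints *gates*, and join the blocks in a ring through the gates. The result is $k$-regular. Set $w=0$. In each block $B$, the inner vertices give their pools to one gate $u$, and the gates keep their own.

The mean of $T$ is $N$ by (5), so Lemma 1 and symmetry give $T_u\lesssim N$ and $T_{\rm in}=N(1+O(1/k))$. Let $kx$ be the value of $\tau$ on an edge joining two blocks. By (10), $T_u\ge x+(\frac12-\frac2k)(T_u+T_{\rm in})$.

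In $\sum_{j\in B}Y_{ja}$ the internal edges cancel, so this sum is at most $x$. By (4), $\sum_{j\in B}Y_{aj}\ge T_a1_{a\in B}-G-x$. An inner vertex $g$ has $\Omega_g=B$, so

$$2(JYU)_{ug}\ge T_u+(1-\tfrac1k)T_{\rm in}-2G-2x\ge2N-O(N/k+G).$$

A gate's group differs from $B$ in two vertices and $|Y_{aj}|\le T_j$, so its pool contributes at least $-O(N)$. Since $\mathcal C\le kN^2/4$, we obtain $r^\star\le(\frac14+o(1))G$ as $G\to\infty$ and $N/G\to\infty$.

### 3.4. Groups of unequal size

We return to arbitrary networks, put $\ell=\log N$, and bound the two parts of (13) again.

**The term $\mathcal S$.** For $z\ge2$,

$$T_i\le zT_g+\frac2{\log z}(T_i-T_g)\log\frac{T_i}{T_g}.$$

By (5), $1\le T_i\le N^4$. Reversibility and (12) then give

$$\sum_{g,i}k_g(P^m)_{gi}(T_i-T_g)\log\frac{T_i}{T_g}=2\sum_gk_g\big((I-P^m)T\big)_g\log T_g\lesssim m\ell\,\frac\Theta k .$$

For the term $zT_g$, use $(UH)_{gi}\le2k_g/k$. For the other term, use $(UH)_{gi}\le k_g((I+P)H)_{gi}$ and expand $H$ in powers of $P$. With $z=2\sqrt\ell$,

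$$\mathcal S\lesssim\Big(z+\frac\ell{\log z}\Big)\frac\Theta k\lesssim\frac\ell{\log\ell}\,\frac\Theta k. \tag{18}$$

**The terms $\Psi_g$.** The next estimate is proved in Appendix B.

**Lemma 2.** *For every vertex $l$, the function $\mu(t)=\sum_j|\dot p_t(l,j)|$ is nonincreasing and at most $2$. Moreover, $\mu(t)\lesssim\sqrt\ell/t$, and $\int_a^b\mu\,dt\lesssim\sqrt{\ell\log(b/a)}$ for $0<a<b$.*

Fix $l$ and put

$$m_t(g)=\frac{q^g_t(l)}{k_l}=\sum_{j\in\Omega_g}\frac{(p_t\tilde J)_{lj}}{k_j},\qquad X_{gl}=-\int_0^\infty\dot\phi^g_t(l)\,m_t(g)\,dt,$$

so that $\Psi_g=\sum_lk_lT_lX_{gl}$. The vector $m_t$ is $p_t(l,\cdot)$ times a fixed nonnegative matrix with row sums at most $2$. Since $\ddot p_t=(\dot p_{t/2})^2$, Lemma 2 gives

$$\|m_t\|_1\le2,\qquad \|\dot m_t\|_1\le2\mu(t),\qquad \|\ddot m_t\|_1\lesssim\ell/t^2. \tag{19}$$

Let $\sigma_g$ be the hitting time of $l$ for a rate-one walk started at a uniform neighbor of $i(g)$. Its law has an atom of size at most $1/k$ at zero, and a density of at most $1/k$ elsewhere.

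By the spectral theorem, $p_t(l,l)=\int e^{-\lambda t}\nu(d\lambda)$ for a probability measure $\nu$ on $[0,2]$. Since $\int(1-\lambda)^2d\nu=(P^2)_{ll}\le1/k$, we have $\nu([0,\frac12))\le4/k$.

The Markov property gives $\phi^g_t(l)=\mathbb E[p_{t-\sigma_g}(l,l);\,\sigma_g\le t]$. Put $m^\lambda_u=\int_0^\infty\lambda e^{-\lambda t}m_{u+t}\,dt$. Differentiating $\phi^g_t(l)$ shows that

$$X_{gl}=\int_{\lambda>0}\mathbb E\big[m^\lambda_{\sigma_g}(g)\big]\nu(d\lambda)-\mathbb E\big[m_{\sigma_g}(g);\,\sigma_g>0\big].$$

Consequently,

$$\sum_g(X_{gl})_+\le\frac2k+\int_{\lambda>0}W(\lambda)\,\nu(d\lambda),\qquad W(\lambda)=\sum_g\mathbb E\big(m^\lambda_{\sigma_g}(g)-m_{\sigma_g}(g)\big)_+ . \tag{20}$$

For $u\ge u_0$ we have $|m^\lambda_u(g)-m_u(g)|\le\lambda^{-1}\int_{u_0}^\infty|\ddot m_t(g)|\,dt$. By (19), the events $\sigma_g>u_0$ therefore contribute $O(\ell/(\lambda u_0))$ to $W(\lambda)$.

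If $\lambda<\frac12$, take $u_0=\ell/\lambda$. For all $u\le u_0$,

$$m_u^\lambda(g)\le\lambda\int_0^{1/\lambda}m_t(g)\,dt+\sup_{1/\lambda\le t\le u_0}m_t(g)+m^\lambda_{u_0}(g).$$

The right side sums over $g$ to at most $6+2\int_{1/\lambda}^{u_0}\mu\,dt$. Hence $W(\lambda)\lesssim\sqrt{\ell\log\ell}$.

If $\lambda\ge\frac12$, take $u_0=k\ell$. Now $\|m^\lambda_u-m_u\|_1\le4\mu(u)$, and the bounds on the law of $\sigma_g$ give

$$W(\lambda)\lesssim\frac1k\Big(1+\int_0^{k\ell}\mu\,dt\Big)\lesssim\frac{\sqrt{\ell\log(k\ell)}}k .$$

Inserting both cases in (20) gives $\sum_g(\Psi_g)_+\lesssim\sqrt{\ell\log(k\ell)}\,\Theta/k$. Together with (18) and $\sqrt{\ell\log\ell}\lesssim\ell/\log\ell$, this proves the second main result.

**Theorem 3.** *On every connected network with $N$ agents and smallest group size $G\ge5$, for every allocation and every $w\in[0,1)$,*
$$r^\star\ge\frac{c\,G}{\dfrac{\log N}{\log\log N}+\sqrt{\log N\,\log G}} .$$
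*In particular, $r^\star\gtrsim G/\log N$.*

## 4. Pyramid networks

On an infinite tree, every vertex can pay its parent and collect from several children. This is the Ponzi scheme of Block and Weinberger [10]. An agent who collects $n$ pools recovers $rn/G$ per unit of cost, which suggests a threshold of $G/n$. In a finite population, the bottom level pays for the scheme. We attach that level to hubs which keep it nearly unanimous, so that selection seldom acts there.

Fix integers $2\le n\le k-1$ and $h\ge2$, and put $\kappa=k-n$. The *pyramid* is built as follows.

1. Take two complete $n$-ary trees with levels $0,\dots,h$, and join their roots.
2. Replace each node by a clique of $\kappa$ agents and each edge by a matching, forming the Cartesian product with $K_\kappa$.
3. On each side, add $k-1$ hubs, each adjacent to all $M=\kappa n^h$ agents at level $h$ of that side.

Agents at levels $0,\dots,h-1$ have degree $k$, and all others have degree at least $k$. Also $N\le6kn^h$. The volume $v=\mathrm{vol}/2$ of one side satisfies $kM\le v\le4kM$.

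Agents at levels $1,\dots,h-1$ are *donors* and give their whole pool to their parent. All others keep their pool. The *receivers* are the agents at levels $0,\dots,h-2$, and $\Theta_{\rm rec}$ denotes their part of $\Theta$. By symmetry, $T$ is constant on each level and on the hubs.

### 4.1. Where selection acts

By (5), $\sum k_i^2T_i=2v^2$ on each side. Hence $(k-1)M^2T_{\rm hub}\le2v^2$, so $T_{\rm hub}\lesssim k$. By (11), the value at level $h$ satisfies $T_{(h)}\le3T_{\rm hub}$.

Sum $k_a(LT)_a\ge-8k_aT_a/k$ over level $h$ and the hubs of one side. Internal edges cancel, leaving $M(T_{(h-1)}-T_{(h)})\lesssim v$. Thus $T\lesssim k$ on all non-receivers, and

$$\Theta-\Theta_{\rm rec}\lesssim kv. \tag{21}$$

Next we show that

$$\Theta_{\rm rec}\ge\frac{k(h-1)v}{n+3}. \tag{22}$$

If $k\Theta_{\rm rec}\ge v^2$, this follows from $v\ge kM$ and $M\ge(k-1)(h-1)$. Otherwise, the non-receivers of each side contribute at least $\frac32v^2$ to $\sum k_i^2T_i$.

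For a set $S$ of volume $v_S$, sum (4) over $S\times S$ with weights $k_ik_j$. The edges inside $S$ cancel, and the triangle inequality gives

$$\sum_{i\in S}k_i^2T_i\le v_S^2+v_S\sum_{ab\in\partial S}\tau_{ab}.$$

Let $S$ be everything below level $j\le h-2$ on one side, including the hubs. Then $\tau$ sums to at least $v/2$ over the edges from level $j$ to level $j+1$ on that side.

For a receiver $a$, Eq. (10) applied to its clique gives

$$kT_a\ge(\kappa-1)(1-2/k)T_a+\sum_{b\text{ child of }a}\tau_{ab}.$$

So the last sum is at most $(n+3)T_a$. Adding over all receivers proves (22). By (21), $\Theta_{\rm rec}\ge(1-Cn/h)\Theta$.

### 4.2. The resulting threshold

Let $i=i(g)$ now denote the recipient of the pool of $g$, so that

$$\mathcal B=\sum_g\frac{k_i}{G_i}\sum_aJ_{ia}\sum_{j\in\Omega_g}Y_{aj}.$$

Substituting (9) into $Y_{aj}=T_a1_{a=j}-1+\frac12(L\tau)_{ja}$ gives

$$Y_{aj}\ge\tfrac12T_a1_{a=j}-\big(1+\tfrac12|(L\beta)_j|\big)-E_{ja}+\tfrac12(LD)_{ja}. \tag{23}$$

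Counting only donors and $a=j=i$, the first term contributes at least $\frac{(1+w)n}{4G}\Theta_{\rm rec}$. We bound the loss from each of the other terms.

**Second term.** The loss is at most $\sum_jG_j(1+|(L\beta)_j|)\lesssim\Theta/k$, by (5), (12) and $0\le E_{jj}\le T_j/k$.

**Third term.** We have $E_{ja}\le\Lambda_{ja}T_a+T_j/(2k)$. The part $T_j/(2k)$ costs $O(\Theta/k)$. So does $\Lambda_{ja}T_a$ for the kept pools, because $\Lambda_{ja}\le1/(2k)$ and $JT\le3T$.

For a receiver $i$, the groups of its children overlap only in $i$, and each $a\in\Omega_i$ has degree $k$. Reversibility gives $\sum_j\Lambda_{ja}\le\frac12$, and so

$$\sum_{g\text{ child of }i}\ \sum_{j\in\Omega_g}\Lambda_{ja}\le n\Lambda_{ia}+\tfrac12\le1.$$

The donated pools therefore cost at most the sum of $(JT)_i$ over receivers, which is $O(\Theta/k)$.

**Fourth term.** We have $(LD)_{ja}=\sum_{j'}P_{jj'}(D_{ja}-D_{j'a})$. For a donor $g$, the pairs $j,j'$ inside the clique of $g$ cancel when we sum over $j\in\Omega_g$. The remaining weights $P_{jj'}$ then total at most $2n+2\le3n$. For all remaining pairs, including those of the kept pools, the triangle inequality for $\sqrt D$ gives

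$$D_{j'a}-D_{ja}\le2\sqrt n\,D_{jj'}+\frac3{\sqrt n}(D_{jg}+D_{gi}+D_{ia}).$$

After summation, $D_{jj'}$, $D_{jg}$, $D_{gi}$ and $D_{ia}$ give at most $2\mathcal D$, $\mathcal D$, $3n\mathcal D$ and $(3n+2)\mathcal D$, respectively. The last bound uses that a receiver has $n\le k$ donors. By (12), the loss is $O(\sqrt n\,\Theta/k)$.

Altogether,

$$\mathcal B\ge\frac{(1+w)n}{4G}\,\Theta\,\Big(1-\frac C{\sqrt n}-\frac{Cn}h\Big),\qquad \mathcal C\le\frac{1+w}4\Theta .$$

**Theorem 4.** *For every $w\in[0,1)$, the pyramid with the above allocation satisfies*
$$r^\star\le\frac Gn\Big(1-\frac C{\sqrt n}-\frac{Cn}h\Big)^{-1}$$
*whenever the bracket is positive. In particular, for $n=k-1$, all but $2(k-1)$ groups have size exactly $G$, the others are larger, and $r^\star\le1+o(1)$ as $G\to\infty$ and $h/G\to\infty$.*

To compare this with Theorem 3, fix $w$. Let $r_{\min}(G,N)$ be the least threshold over all allocations and all connected networks with at most $N$ agents and smallest group size $G$. Suppose $G$ is large and $\ell=\log N\ge(\log G)^2$.

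Choose a large absolute integer $A$, and take $n=\min\{k-1,\lfloor\ell/(2A\log\ell)\rfloor\}$ and $h=An$. Then $6kn^h\le N$, and Theorem 4 gives $r^\star\le2G/n$.

Conversely, the proof of Theorem 3 uses only that there are at most $e^\ell$ agents, and here $\sqrt{\ell\log G}\le\ell^{3/4}\lesssim\ell/\log\ell$. With the first bound of Theorem 1, the two sides match.

**Corollary.** *There are absolute constants $c,C,G_0$ such that, for $G\ge G_0$, $\log N\ge(\log G)^2$ and $w\in[0,1)$,*
$$c\max\Big\{1,\frac{G\log\log N}{\log N}\Big\}\le r_{\min}(G,N)\le C\max\Big\{1,\frac{G\log\log N}{\log N}\Big\}.$$

If the threshold stays bounded as $G\to\infty$, Theorem 3 forces $\log N\gtrsim G$, so the corollary applies. A bounded threshold therefore requires $\log N$ of order at least $G\log G$, and the pyramid attains this order.

## 5. Conclusion

The table summarizes how far a fixed allocation can lower the threshold under weak selection.

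| Class of networks | Lowest threshold over the class and all allocations |
|---|---|
| Vertex-transitive, non-complete, $N$ agents | exactly $\dfrac{(N-2+Nw)G}{2(N-G)}$ |
| Regular, any size | of order $G$ |
| At most $N$ agents, $G$ large, $\log N\ge(\log G)^2$ | of order $\max\{1,\,G\log\log N/\log N\}$ |
| Any size, $G\to\infty$ | between $\frac{1+w}2-o(1)$ and $1+o(1)$ |

On the lattices of [1], greediness is the best of all fixed allocations. On other regular graphs a different recipient can be better, but the threshold stays at least proportional to the group size. Removing that dependence takes both unequal groups and a population superexponential in $G$.

Three gaps remain. We have not found the best constant in Theorem 2, which is at most $1/4$. For $\log N<(\log G)^2$, we have not shown that Theorem 3 is sharp. The bounds in the last row meet only as $w\to1$. Our arguments also take $\delta\to0$ first, and say nothing about large populations at a fixed selection strength.

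## Appendix A. Remeeting times on regular graphs

Throughout, the graph is $k$-regular and $\omega(x)=\min(|x|,x^2)$. We first limit how steeply $T$ can rise from a set of small $\tau$-diameter.

**Lemma A.** *Let $t>0$, and let $S$ be a set of at most $k$ vertices with $T_a\le t/2$ and $\tau_{aa'}\le t/2$ for all $a,a'\in S$. Let $F$ be a set of ordered adjacent pairs $(a,b)$ with $a\in S$ and $T_b\ge T_a$. Then*
$$\sum_Ft\,\omega\Big(\frac{T_b-T_a}t\Big)\lesssim kt+\sum_FD_{ab}.$$

*Proof.* For $(a,b)\in F$ put $\Delta_{ab}=\big[\frac14(T_b-T_a)-8t/k-2\sqrt{tD_{ab}}\big]_+$. We claim that

$$|\tau_{by}-\tau_{ay}|\ge\Delta_{ab}\quad\text{whenever }\tau_{ay}<t. \tag{A1}$$

For $y\in\{a,b\}$, the left side is $\tau_{ab}\ge T_b/4$. For other $y$, Eq. (10) gives $T_a+T_y<4t$, $D_{ay}<t$, and

$$\tau_{by}-\tau_{ay}\ge\big(\tfrac12-\tfrac1k\big)(T_b-T_a)-\tfrac2k(T_a+T_y)+D_{by}-D_{ay}.$$

Since $D_{by}-D_{ay}\ge-2\sqrt{D_{ay}D_{ab}}$, the claim follows.

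Define

$$V_a=\frac1k\sum_{b:(a,b)\in F}\omega(\Delta_{ab}/t),\qquad \psi(x)=(1-x)_+^2,\qquad K_{ay}=\psi(\tau_{ay}/t).$$

For $x,x'\ge0$,

$$\psi(x')-\psi(x)-\psi'(x)(x'-x)\ge\psi(x)\,\omega(x'-x). \tag{A2}$$

Indeed, the left side is nonnegative by convexity, equals $(x'-x)^2$ if $x,x'\le1$, and is at least $(1-x)(x'-x)$ if $x<1<x'$.

Apply (A2) with $x=\tau_{ay}/t$ and $x'=\tau_{by}/t$, average over $b\sim a$, and use (A1). With $L_V=L+\operatorname{diag}(V)$, this gives

$$(L_VK)_{ay}\le\frac2t\,|\psi'(\tau_{ay}/t)|\,Y_{ay}.$$

By (4), the off-diagonal entries of $L_VK+KL_V$ are nonpositive. On the diagonal, $(L_VK)_{aa}\le2T_a/t\le1$ for $a\in S$, and $(L_VK)_{aa}=(LK)_{aa}\le1$ otherwise. Thus $L_VK+KL_V\le2I$ entrywise.

Regularity makes $L_V$ symmetric. If $V\ne0$, it is positive definite, and $e^{-uL_V}$ has nonnegative entries. Hence, entrywise,

$$K=\int_0^\infty e^{-uL_V}(L_VK+KL_V)e^{-uL_V}\,du\le L_V^{-1}.$$

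Since $L_V\mathbf 1=V$, we obtain $KV\le\mathbf 1$. As $K\ge\frac14$ on $S\times S$, it follows that $\sum_aV_a\le4$. This is also true if $V=0$.

Finally, the definition of $\Delta_{ab}$ gives $\omega((T_b-T_a)/t)\lesssim\omega(\Delta_{ab}/t)+k^{-2}+D_{ab}/t$. Sum over $F$, which has at most $k^2$ elements. ∎

*Proof of Lemma 1.* Let $\theta_b$ be a median of $T$ over the neighbors of $b$. We first show that, for an absolute constant $C_0$,

$$T_b\le C_0(\theta_b+d_b). \tag{A3}$$

By Markov's inequality, $S=\{a\sim b:T_a\le\theta_b,\ D_{ab}\le4d_b\}$ has at least $k/4$ elements. By (10), it meets the hypotheses of Lemma A with $t=32(\theta_b+d_b)$. If $T_b<2t$, we are done. Otherwise take $F=S\times\{b\}$, which gives $kT_b/8\lesssim kt+kd_b$. This proves (A3).

Put $\Gamma_a=\sum_{b\sim a}(\sqrt{T_b}-\sqrt{T_a})_+^2$, so that the sum in Lemma 1 is $\sum_a\Gamma_a$. Call $a$ *typical* if $d_a\le T_a/(2C_0)$. For every other vertex, (11) gives $\Gamma_a\le3kT_a\lesssim kd_a$. By (12), these vertices contribute $O(\Sigma)$.

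For each vertex $g$ define

$$S_g=\{a\sim g:\ T_g/24\le T_a\le2C_0T_g,\ D_{ag}\le8T_g\}.$$

A typical $a$ lies in at least $k/4$ of these sets. Indeed, (A3) gives $\theta_a\ge T_a/(2C_0)\ge d_a$, and at least $k/2$ neighbors have $T_g\ge\theta_a$. At most $k/8$ neighbors have $T_g>24T_a$, by (11), and at most $k/8$ have $D_{ag}>8d_a$.

Apply Lemma A to $S_g$, with $t=(8C_0+64)T_g$ and all admissible pairs. For such a pair,

$$(\sqrt{T_b}-\sqrt{T_a})^2\le\min\Big\{T_b-T_a,\frac{(T_b-T_a)^2}{T_a}\Big\}\lesssim t\,\omega\Big(\frac{T_b-T_a}t\Big).$$

Therefore $\sum_{a\in S_g}\Gamma_a\lesssim kT_g+k\sum_{a\sim g}d_a$. Summing over $g$ gives

$$\frac k4\sum_{a\text{ typical}}\Gamma_a\lesssim k\Sigma+k\mathcal D\lesssim k\Sigma .\qquad∎$$

## Appendix B. The speed of the heat flow

Controlling total variation by entropy increments is a known device; see [11,12]. We prove the version needed here.

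*Proof of Lemma 2.* We have $\mu(0)=2$, and $\mu$ is nonincreasing because $\dot p_{t+u}=\dot p_tp_u$.

For $t>0$ put $y_t(j)=p_t(l,j)/k_j>0$, so that $\dot y=-Ly$. Let $\xi=\dot y/y$, and define

$$\mathcal H(t)=-\sum_jk_jy\log y\in[0,2\ell],\qquad \mathcal I(t)=\sum_jk_jy\,\xi^2>0 .$$

By Cauchy–Schwarz, $\mu^2\le\mathcal I$. Summation by parts gives

$$\dot{\mathcal H}=\sum_e\nabla y\,\nabla\log y\ge\sum_e\frac{(\nabla y)^2}{\bar y},\qquad \mathcal I=-\sum_e\nabla\xi\,\nabla y,$$

$$\dot{\mathcal I}=-2\sum_e\nabla\xi\,\nabla(\xi y)+\sum_e\nabla(\xi^2)\,\nabla y=-2\sum_e\bar y\,(\nabla\xi)^2 .$$

Hence $\mathcal I^2\le-\frac12\dot{\mathcal I}\dot{\mathcal H}$, that is, $(1/\mathcal I)'\,\dot{\mathcal H}\ge2$. Take square roots, integrate over $[t/2,t]$, and apply Cauchy–Schwarz:

$$t^2\mathcal I(t)\le2\big(\mathcal H(t)-\mathcal H(t/2)\big).$$

Thus $\mu(t)\le2\sqrt\ell/t$. Dividing by $t$ and integrating gives $\int_0^\infty t\mu(t)^2dt\le4\ell\log2$. One more application of Cauchy–Schwarz gives $\int_a^b\mu\,dt\le2\sqrt{\ell\log(b/a)}$. ∎
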